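# Sharp asymptotics of $q$-ratio constrained minimal singular values for strongly undersampled Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yu certify sparse recovery through the $q$-ratio constrained minimal singular value (CMSV) $\rho_{q,s}(A)$, where the exponent $q>1$ is free. We determine how much this method can deliver for $m\times N$ Gaussian matrices with $N/m\to\infty$ and $\ln N=o(m)$. For fixed $1<q<2$ and $s$ proportional to $m/\ln(N/m)$, we find the limit of $s^{1/q-1/2}\rho_{q,s}(A)$, the level at which it vanishes, and the shape of the minimizers below that level. The answers are explicit in terms of a root of one scalar equation. With $q$ optimized, the threshold for certifying $k$-sparse recovery is $m\sim C_*k\ln(N/m)$, where $6<C_*<6.06$. Only exponents in $(5/3,9/5)$ can be optimal, and $q=2$ gives the constant $8$. Basis Pursuit is known to succeed with the constant $2e\approx5.44$, so no exponent makes the method sharp for these matrices.

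## I. Introduction

In compressive sensing, a $k$-sparse vector in $\mathbb R^N$ is reconstructed from its image under a matrix $A\in\mathbb R^{m\times N}$ with $m\ll N$. The standard decoder is Basis Pursuit (BP), which minimizes the $\ell_1$ norm subject to the measurements. Tang and Nehorai [2] bounded its error through the least value of $\|Az\|_2/\|z\|_2$ over vectors with a small ratio $\|z\|_1/\|z\|_2$. Zhou and Yu [1] replaced $\|z\|_2$ by $\|z\|_q$, using the sparsity measure of Lopes [3]. They obtained one recovery condition for each $q>1$, any one of which suffices.

Their paper leaves open what this freedom is worth. For $1<q<2$ and subgaussian $A$, its Theorem 3 gives $\rho_{q,s}(A)\gtrsim1/s$ when $m\gtrsim s\ln N$, by reduction to $q=2$. Its experiments try $q=1.8,2,3,20$ and compare the outcome with the benchmark $m=2k\ln(N/k)$. Identifying the best exponent requires sharp constants.

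For $1<q\le2$, the work of Kashin [4] and Garnaev and Gluskin [5] shows that the CMSV of a Gaussian matrix vanishes at a level $s$ of order $m/\ln(N/m)$; see also [6]. Gordon's inequality [7], brought to sparse recovery in [8], supplies explicit constants. We will see that it is sharp for $q\ge2$ but not for $q<2$.

Sharper estimates exist for related quantities. Donoho and Tanner [9] proved that $(2e+o(1))k\ln(N/m)$ Gaussian measurements suffice for BP to recover all $k$-sparse vectors, when $N/m\to\infty$ and $\ln N=o(m)$. For restricted isometry constants, one-sided bounds are given in [10], [11], and exact limits at fixed sparsity in [12]. These results do not determine the CMSV.

### A. Contributions

We work with Gaussian matrices under the conditions $N/m\to\infty$ and $\ln N=o(m)$, and prove three results.

First, we compute the limit of the normalized CMSV for fixed $1<q<2$ and $s$ proportional to $m/\ln(N/m)$. The minimizers undergo a transition. For small $s$, their significant entries have asymptotically equal magnitudes. For larger $s$, a continuum of smaller magnitudes appears, separated from the largest by a gap.

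Second, we find the sharp constant in the least $q$-ratio sparsity of a kernel vector. Equivalently, we find the asymptotic $\ell_q$ radius of a random section of the $\ell_1$ ball.

Third, we optimize over $q$. This gives a lower bound on the number of measurements for all the recovery guarantees of [1] at once, and the noiseless condition of [1] attains it.

Several tools are borrowed. The nested entropy constraints in Lemma 2 are of the kind found in Derrida's generalized random energy model [13], and the resulting functional resembles that of Crisanti and Sommers [14]. Second moment computations for sums of Gaussian columns appear in [15]. Strengthening a second moment bound by concentration goes back to Frieze [16]. The small entries of our extremal vectors are chosen greedily, as in matching pursuit [17].

### B. Organization and Notations

Section II defines the extremal profiles. Section III states the limits, and Section IV applies them to recovery. Section V lists numerical values, and Section VI concludes. All proofs are in the Appendix.

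The entries of $A$ are independent $N(0,1/m)$ variables, and $A_i$ is its $i$-th column. We assume throughout that
$$
L:=\ln(N/m)\to\infty,\qquad n:=\frac{m}{2L}\to\infty. \tag{1}
$$
This is equivalent to the two conditions above. Limits of random quantities are in probability, and "whp" means with probability tending to one. We write $q'=q/(q-1)$. For $1<q<2$ we put
$$
p=q-1,\qquad a=2-q,
$$
so that $a+p=1$, and we use the normalized quantities
$$
M(z)=\frac{\|z\|_1}{n},\qquad Q(z)=\frac{\|z\|_q^q}{n},\qquad r(z)=\frac{\|Az\|_2}{\sqrt n}.
$$

## II. $q$-ratio CMSV and Extremal Profiles

**Definition 1** ([1], [3]). For $1<q\le\infty$, $z\ne0$ and $s\ge1$, let
$$
s_q(z)=\left(\frac{\|z\|_1}{\|z\|_q}\right)^{q'},\qquad
\rho_{q,s}(A)=\min_{z\ne0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q}.
$$
We also write
$$
S_q(A)=\min_{z\in\ker A\setminus\{0\}}s_q(z),\qquad k_q(A)=2^{-q'}S_q(A).
$$

*Remarks.* The quantity $s_q(z)$ is non-increasing in $q$, and $\rho_{q,s}(A)>0$ exactly when $s<S_q(A)$. By Proposition 1 of [1], BP recovers every $k$-sparse vector if $k<k_q(A)$ for some $q$. Each error bound in Theorems 1 and 2 of [1] divides by a power of $\rho_{q,s}(A)$ with $s\ge2^{q'}k$. Those bounds are therefore finite only if $k<k_q(A)$.

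We now describe the distributions of magnitudes that will turn out to be extremal. Fix $1<q<2$. For $0<v<1$, put
$$
u=1-v,\qquad \gamma=\ln(1/v),\qquad w=\gamma-u,\qquad d=au+qw,
$$
$$
x_0=\left(\frac{\gamma}{d}\right)^{1/p},\qquad
x_1=x_0\left(\frac{v\gamma}{u}\right)^{1/a},\qquad
\mu_1=\frac{2pu}{d}\sqrt{\frac wv},\qquad
F(v)=\mu_1+ax_1^p.
$$
Since $u<\gamma<u/v$, we have $0<w<u^2/v$ and $x_1<x_0$. For $0<x<a^{-1/p}$, define the positive functions
$$
g(x)=\frac{a}{2p}x^{-q}(1-ax^p),\qquad b(x)=\frac{x^a(1-ax^p)}{2p}.
$$

**Definition 2.** A pair $(v,x_2)$ is *admissible* in either of two cases:

- (I) $F(v)\le1$ and $x_2=x_1$. We then put $r_*=x_0\sqrt{vw}$.
- (II) $F(v)=1$ and $0<x_2\le x_1$. We then put $r_*=b(x_2)$.

Its *profile* is the measure $\nu=w\,\delta_{x_0}+g(x)\mathbf 1_{[x_2,x_1]}(x)\,dx$. With $M_*=\int x\,d\nu$ and $Q_*=\int x^q\,d\nu$, its *level* and its *value* are
$$
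\sigma=\left(\frac{M_*^q}{Q_*}\right)^{1/p},\qquad
\Phi=\sigma^{1/q-1/2}\,\frac{r_*}{Q_*^{1/q}}. \tag{2}
$$

*Remarks.* The two definitions of $r_*$ agree when both apply, because $x_1^a=x_0dv/u$. In case (I), formula (2) reduces to $\sigma=w$ and $\Phi=\sqrt v$. In case (II), it is evaluated using
$$
\int_0^x y\,g(y)\,dy=\frac{x^a}{2}+a\,b(x),\qquad
\int_0^x y^qg(y)\,dy=\frac a{2p}\Big(x-\frac aqx^q\Big). \tag{3}
$$

**Proposition 1.** For $1<q<2$, the equation $F(v)=1$ has a largest root $v_q$ in $(0,1)$, and $F<1$ on $(v_q,1)$. Let $v$ decrease from $1$ to $v_q$ in case (I), and then let $x_2$ decrease from $x_1$ to $0$ in case (II). Along this path the level increases continuously and strictly from $0$ to
$$
c_q=\left(\frac{q\gamma}{d}\right)^{1/p}\left(w+a\sqrt{vw}+\frac{vd}{2u}\right)\Bigg|_{v=v_q}. \tag{4}
$$
The value varies continuously and tends to $0$ at the end of the path.

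For $0<\sigma<c_q$, let $\Phi_q(\sigma)$ and $\nu_{q,\sigma}$ be the value and the profile at the point of this path with level $\sigma$. Put $\Phi_q(\sigma)=0$ for $\sigma\ge c_q$, and let $\sigma_q=v_q-1-\ln v_q$ be the level at which the two cases meet.

## III. Gaussian Matrices

**Theorem 1.** Assume (1), fix $1<q<2$, and let $s/n\to\sigma\in(0,\infty)$.

1) We have
$$
s^{1/q-1/2}\rho_{q,s}(A)\to\Phi_q(\sigma).
$$

2) Suppose that $\sigma<c_q$. Let $z$ be any minimizer in the definition of $\rho_{q,s}(A)$, scaled so that $Q(z)=\int x^q\,d\nu_{q,\sigma}$. For every continuous function $\chi$ with compact support in $(0,\infty)$,
$$
\frac1n\sum_{i:\,z_i\ne0}\chi(|z_i|)\to\int\chi\,d\nu_{q,\sigma}.
$$

*Remarks.* For $\sigma\le\sigma_q$, the limit is $\sqrt v$, where $v\in(0,1)$ solves $v-1-\ln v=\sigma$. It is attained by vectors with about $s$ nonzero entries of equal size. For $\sigma_q<\sigma<c_q$, the number of large entries stays at about $\sigma_qn$, and smaller entries fill the interval $[x_2,x_1]$ with density $g$.

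Gordon's inequality, combined with $\|z\|_2\ge s_q(z)^{1/2-1/q}\|z\|_q$, gives only the lower bound $1-\sqrt\sigma$. This is strictly less than $\sqrt v$ in the first range, and it vanishes at $\sigma=1$ for every $q$.

**Theorem 2.** Assume (1) and fix $1<q<2$. Then $S_q(A)/n\to c_q$. Equivalently,
$$
\max_{z\in\ker A,\ \|z\|_1\le1}\|z\|_q=(1+o(1))\left(\frac{2\ln(N/m)}{c_q\,m}\right)^{1-1/q}\quad\text{whp}.
$$
Formula (4) gives the same number at every root of $F(v)=1$ in $(0,1)$.

*Remarks.* The kernel of $A$ is a uniformly random subspace of codimension $m$. Thus Theorem 2 gives, under (1), the sharp constant in the Kashin–Garnaev–Gluskin estimate for random subspaces.

The lower bounds on $\rho_{q,s}(A)$ and $S_q(A)$ in Theorems 1 and 2 also hold for independent uniform entries $\pm m^{-1/2}$. Their proof uses only the column norms and inequality (9) below, which such entries satisfy. We do not claim the matching upper bounds for these matrices.

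The remaining exponents are much simpler, because Gordon's bound is attained. We record them for use in the next section.

**Proposition 2.** Assume (1) and fix $2\le q\le\infty$. If $s^{1/q'}/\sqrt n\to\beta\in(0,\infty)$, then $\rho_{q,s}(A)\to\max\{1-\beta,0\}$. Moreover, $S_q(A)^{2/q'}/n\to1$.

## IV. Recovery Results

Put $\kappa_q=2^{-q'}c_q$ for $1<q<2$, $\kappa_2=1/4$, and $\kappa_q=0$ for $q>2$. By Section III, $k_q(A)/n\to\kappa_q$ for each fixed $q$. Define
$$
C_q=2/\kappa_q\in(0,\infty],\qquad C_*=\inf_{q>1}C_q.
$$

**Theorem 3.** Assume (1). Then
$$
\frac{\ln(N/m)}{m}\,\sup_{1<q\le\infty}k_q(A)\to\frac1{C_*},\qquad 6<C_*<6.06,
$$
and $C_q>6.06$ for every $q\notin(5/3,9/5)$. Consequently, if $m/(k\ln(N/m))\to C\in(0,\infty)$, the following hold.

1) If $C>C_*$, there is a fixed $q\in(5/3,9/5)$ such that $k<k_q(A)$ whp.

2) If $C<C_*$, then whp $\rho_{q,2^{q'}k}(A)=0$ for all $q\in(1,\infty]$ simultaneously.

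*Remarks.* Since $C_2=8$, the freedom to choose $q$ saves between 24% and 25% of the measurements needed by the condition of [2]. No further saving is possible, even if $q$ is chosen after seeing $A$.

By Theorems 1.5 and 1.6 of [9], BP recovers every $k$-sparse vector whp as soon as $C>2e$. For $2e<C\le6$, recovery therefore succeeds while every recovery guarantee of [1] is void. The benchmark $2k\ln(N/k)$ is the threshold for recovering one fixed signal. Here $\ln(N/k)\sim L$, so the conditions of [1] need more than three times that many Gaussian measurements.

## V. Numerical Values

Table I gives rounded values obtained from $F(v)=1$ and (4). Numerically, $C_*\approx6.02$, and the best exponent is about $1.73$. These figures are illustrations. The inequalities in Theorem 3 are proved separately.

*Table I. Transition level, vanishing level and measurement constant.*

| $q$ | $1.25$ | $1.5$ | $5/3$ | $1.75$ | $1.8$ | $2$ |
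|---|---|---|---|---|---|---|
| $v_q$ | 0.469 | 0.633 | 0.750 | 0.811 | 0.848 | – |
| $\sigma_q$ | 0.226 | 0.090 | 0.038 | 0.021 | 0.013 | – |
| $\lim S_q(A)/n$ | 2.88 | 2.24 | 1.86 | 1.67 | 1.56 | 1 |
| $C_q$ | 22.2 | 7.13 | 6.08 | 6.03 | 6.11 | 8 |

The limits require $\ln(N/m)\to\infty$. They are not predictions for the small matrices tested in [1].

## VI. Conclusion

For Gaussian matrices satisfying (1), we have found the limit of the normalized $q$-ratio CMSV and the threshold of the associated recovery conditions. Optimizing $q$ lowers the constant from $8$ to a number between $6$ and $6.06$, which leaves a fixed gap to the performance of BP. Our results do not cover bounded ratios $N/m$, and they do not exclude a better constant for other matrices.

## Appendix: Proofs

We use three lemmas. The first constructs multipliers adapted to a profile. The second is an inequality valid for all non-increasing multipliers. The third supplies the pieces of the extremal vectors.

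Fix an admissible pair, and let $\hat x$ be the point of $[x_2,x_1]$ nearest to $x\ge0$. Define
$$
\lambda=\frac{pwx_0}{d},\qquad R_*=\frac{dx_0}{pu},\qquad \bar x=\frac{2\lambda}{\mu_1}=\frac{x_0\sqrt{vw}}{u}<x_0,
$$
$$
\mu(x)=\mu_1+a(x_1^p-\hat x^p),\qquad P(x)=p\hat x^{-a},\qquad \Lambda(x)=\min\{x\mu(x)/2,\ \lambda\},
$$
$$
\alpha=\Lambda P-\frac{\mu^2}{4},\qquad \phi(x)=\frac{x^2}{\Lambda(x)},\qquad H(x)=x-x^q-\Lambda(x)+\alpha(x)\phi(x),
$$
with $\phi(0)=0$. Put $\mu_*=\mu(0)$. Since $F(v)\le1$, we have $0<\mu(x)\le\mu_*<1$.

**Lemma 1.** For every admissible pair:

(a) $\Lambda$ increases strictly on $[0,\bar x]$ and equals $\lambda$ afterwards. The function $P$ equals $1/(vR_*)$ on a neighborhood of $[\bar x,\infty)$.

(b) $H\ge0$ everywhere, and $H>0$ on $[\bar x,\infty)\setminus\{x_0\}$.

(c) We have
$$
\alpha(x)=-\frac{\mu_*^2}{4}+\int_0^xP\,d\Lambda,\qquad \alpha(\infty)=\frac{\lambda}{R_*}, \tag{5}
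$$
$$
\int_0^\infty\ln(PR_*)\,d\Lambda=pQ_*,\qquad M_*+\mu_*r_*=qQ_*. \tag{6}
$$

*Proof.* Put $P_1=px_1^{-a}$. The definitions give
$$
P_1=\frac1{vR_*},\qquad \frac{\mu_1^2}{4\lambda}=uP_1,\qquad q\gamma-d=2pu,\qquad d-a\gamma=2pw. \tag{7}
$$
Let $h(x)=x-x^q-\lambda+x^2/R_*$ and $T(x)=1-\mu_1+P_1x-x^p$. By (7), $h(x_0)=h'(x_0)=0$ and
$$
h(x)=xT(x)-\frac{(\mu_1x/2-\lambda)^2}{\lambda}.
$$
The weighted arithmetic-geometric mean inequality gives
$$
ay^p+py^{-a}x\ge x^p\qquad(x,y>0), \tag{8}
$$
with equality at $x=y$. As $1-\mu_1\ge ax_1^p$, it follows that $T\ge0$. Hence $h(\bar x)\ge0>h(0)$.

Since $h'''>0$, the function $h$ has at most three positive zeros, counted with multiplicity. They must be one simple zero in $(0,\bar x]$ and the double zero $x_0$. If $h(\bar x)=0$, then $\bar x$ would minimize $T$ and so be a double zero of $h$, which is impossible. Thus $h>0$ on $[\bar x,\infty)\setminus\{x_0\}$.

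(a) In case (I), $\mu$ and $P$ are constant and the claim is clear. In case (II), $T(x_1)=0$, so $h(x_1)\le0$. As $x_1\ne x_0$, this forces $x_1<\bar x$. The strictly concave function $x(1-ax^p)/2$ equals $x_1\mu_1/2<\lambda$ at $x_1$, and it equals $\lambda$ at $x_0>x_1$ by (7). It therefore increases strictly on $[0,x_1]$. It coincides with $x\mu(x)/2$ on $[x_2,x_1]$, and $\mu$ is constant on each side of that interval. This proves (a).

(b) For $x\le\bar x$ we have $H(x)=x\,[1-\mu(x)+P(x)x-x^p]$. This is nonnegative by (8), because $1-\mu(x)\ge a\hat x^p$. For $x\ge\bar x$, (7) gives $\alpha(x)=\lambda/R_*$, so $H=h$.

(c) On $(x_2,x_1)$ we have $xP'=\mu'$, and hence $\Lambda P'=\mu\mu'/2$. Outside $[x_2,x_1]$ both derivatives vanish. So $d\alpha=P\,d\Lambda$, which proves (5). Integration by parts gives
$$
\int_0^\infty\ln(PR_*)\,d\Lambda=\lambda\gamma+\frac a2\int_{x_2}^{x_1}(1-ax^p)\,dx=pQ_*.
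$$
If $x_2=x_1$, then $M_*+\mu_*r_*=wx_0(1+2pu/d)=qQ_*$. In case (II), the identity
$$
\frac{d}{dx}\big[(1-ax^p)b(x)\big]=(x-qx^q)g(x)
$$
shows that $M_*+\mu_*r_*-qQ_*$ does not depend on $x_2$. ∎

*Proof of Proposition 1.* As $v\to0$, we have $\mu_1\to\infty$. As $v\to1$, the expansion $w=u^2/2+O(u^3)$ gives
$$
F(v)=1-\Big(\frac32-\sqrt2\Big)\frac{pu}{a}+O(u^2).
$$
Hence $v_q$ exists and $F<1$ on $(v_q,1)$.

In case (I), the level $w$ increases as $v$ decreases. In case (II), lowering $x_2$ gives $dQ_*=x_2^p\,dM_*>0$, while $Q_*\ge x_2^pM_*$. Therefore $d\ln\sigma\ge dM_*/M_*>0$.

As $x_2\to0$, we have $r_*\to0$, so (6) gives $M_*=qQ_*$ in the limit. The limiting level is $q^{1/p}M_*$, which equals (4) by (3). This computation is valid at any root of $F=1$. ∎

**Lemma 2.** Assume (1) and fix $B>0$. There is a deterministic sequence $\varepsilon\to0$ such that whp both statements below hold.

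(a) If $\|f\|_\infty\le\varepsilon$ and $M(f)\le B$, then $r(f)\le M(f)+3\sqrt{\varepsilon(B+1)}$.

(b) Let $z\in(\varepsilon\mathbb Z)^N$ satisfy $M(z)\le B$ and have nonzero magnitudes $\xi_1\ge\dots\ge\xi_t$. Take any $\lambda_1\ge\dots\ge\lambda_t>0$ and $R_t>0$, and put $R_{i-1}=R_i+\xi_i^2/(n\lambda_i)$. Then
$$
\sum_{i=1}^t\lambda_i\ln\frac{R_{i-1}}{R_i}\le\frac{r(z)^2}{R_t}+\frac1n\sum_{i=1}^t\lambda_i+\varepsilon\lambda_1+\Big(2\varepsilon+\frac1n\Big)\frac{\|z\|_2^2}{nR_t}.
$$

*Proof.* By a diagonal argument, it suffices to treat a fixed $\varepsilon\in(0,1)$. For a row or column $X$ of $A$ and a unit vector $e$,
$$
\mathbb E\exp\big(\theta m\langle X,e\rangle^2/2\big)\le(1-\theta)^{-1/2}\qquad(0\le\theta<1). \tag{9}
$$
Since $\ln N=o(m)$, whp $\|A_i\|_2^2\ge1-\varepsilon$ for all $i$.

A vector $z\in(\varepsilon\mathbb Z)^N$ with $M(z)\le B+1$ has $t=O(n)$ nonzero entries. Since $n=o(m)$, the number of such vectors with a given $t$ is at most
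$$
\binom Nt\,2^t\,2^{(B+1)n/\varepsilon}\le e^{tL+o(m)}. \tag{10}
$$

(a) Let $t=\lceil\|f\|_1/\varepsilon\rceil$. Then $f$ is a convex combination of vectors $f'$ with $t$ entries $\pm\varepsilon$ and all others zero. By (9) and Chernoff's bound,
$$
\mathbb P\{\|Af'\|_2>(1+\beta)\|f'\|_2\}\le e^{-m\beta^2/2}.
$$
For $\beta=1+\sqrt{t/n}$, the right side is at most $e^{-tL-m/2}$. By (10), whp all these vectors satisfy $r(f')\le\varepsilon t/n+2\varepsilon\sqrt{t/n}$. Convexity gives (a).

(b) Order the support of $z$ as $j_1,\dots,j_t$ by decreasing magnitude, breaking ties by index. Let $Y_i=\sum_{l\le i}z_{j_l}A_{j_l}$. Let $e_i=Y_i/\|Y_i\|_2$, or a fixed unit vector if $Y_i=0$. Put
$$
\zeta_i=\operatorname{sign}(z_{j_i})\langle A_{j_i},e_{i-1}\rangle.
$$
For fixed $z$, the column $A_{j_i}$ is independent of the earlier columns. Applying (9) successively with $\theta=1-1/L$ gives
$$
\mathbb P\Big\{\sum_{i\le t}\zeta_i^2>\frac tn+\varepsilon\Big\}\le L^{t/2}e^{-\theta(tL+\varepsilon m/2)}=e^{-tL-\varepsilon m/2+o(m)}.
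$$
By (10), whp this event occurs for no $z$. The restriction of $z$ to $\{j_1,\dots,j_l\}$ belongs to the same family. Hence $\sum_{i\le l}\zeta_i^2\le l/n+\varepsilon$ for every $l\le t$. Summation by parts yields
$$
\sum_i\beta_i\zeta_i^2\le\frac1n\sum_i\beta_i+\varepsilon\beta_1\qquad\text{whenever }\beta_1\ge\dots\ge\beta_t\ge0. \tag{11}
$$

Put $r_i=\|Y_i\|_2/\sqrt n$ and $y_i=r_{i-1}+\xi_i\zeta_i/\sqrt n$. Pythagoras' theorem and the Cauchy–Schwarz inequality give, respectively,
$$
r_i^2\ge y_i^2+\frac{\xi_i^2}{n}(1-\varepsilon-\zeta_i^2),\qquad
\frac{r_{i-1}^2}{R_{i-1}}\le\frac{y_i^2}{R_i}+\lambda_i\zeta_i^2.
$$
Together with $\ln(1+x)\le x$ and $R_i\ge R_t$, these imply
$$
\lambda_i\ln\frac{R_{i-1}}{R_i}\le\frac{\xi_i^2}{nR_i}\le\frac{r_i^2}{R_i}-\frac{r_{i-1}^2}{R_{i-1}}+\lambda_i\zeta_i^2+\frac{\xi_i^2(\varepsilon+\zeta_i^2)}{nR_t}.
$$
Sum over $i$, and apply (11) with $\beta_i=\lambda_i$ and with $\beta_i=\xi_i^2$. ∎

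**Lemma 3.** Assume (1). Let $I$ be a deterministic set of column indices with $|I|/N$ bounded away from zero. Let $e\in\mathbb R^m$ be a unit vector independent of the columns in $I$. Whp there is a vector $f$ of each of the following kinds, supported in $I$ and determined by those columns and $e$.

(a) For fixed $v\in(0,1)$ and $w=v-1-\ln v$: a $0/1$ vector with $\lceil wn\rceil$ ones and $r(f)^2\to vw$.

(b) For fixed $\tau>0$: a $0/1$ vector with $\lceil\tau n\rceil$ ones such that $n^{-1/2}\langle Af,e\rangle\to-\tau$, while the component of $n^{-1/2}Af$ orthogonal to $e$ has squared norm tending to $\tau$.

(c) A vector with $Af=-e$ and $\|f\|_1\le(1+o(1))\sqrt n$.

*Proof.* (a) Put $t=\lceil wn\rceil$. Since $t=o(m)$, we can choose $t$ disjoint groups of $K=\lceil N/m\rceil$ indices in $I$. For a selection $\omega$ of one index from each group, let $X_\omega=t^{-1/2}\sum_{i\in\omega}A_i$. There are $K^t=e^{mw/2+o(m)}$ selections, and Cramér's theorem gives
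$$
\mathbb P\{\|X_\omega\|_2^2\le v\}=e^{-mw/2+o(m)}.
$$
Let $Y=\min_\omega\|X_\omega\|_2$. A union bound at any threshold smaller than $v$ shows that $Y^2\ge v-o(1)$ whp.

Suppose that $\omega$ and $\omega'$ share $\theta t$ indices. The vectors $X_\omega\pm X_{\omega'}$ are independent. So for every $\beta\ge0$,
$$
\mathbb P\{\|X_\omega\|_2^2+\|X_{\omega'}\|_2^2\le2v\}\le e^{m\beta v}\big[(1+\beta(1+\theta))(1+\beta(1-\theta))\big]^{-m/2}.
$$
Take $\beta=u/(v(1+\theta))$ and write $\eta=(1-\theta)/(1+\theta)$. The bound becomes $e^{-m(w+W)/2}$, where $W=\ln(1+\eta u/(1-u))-\eta u$. Both $W$ and $w$ vanish at $u=0$, and
$$
\frac{\partial W}{\partial u}=\frac{\eta}{(1-u)(1-(1-\eta)u)}-\eta\ge\frac{\eta(2-\eta)u}{1-u}\ge\frac{2\eta}{1+\eta}\cdot\frac{u}{1-u}=(1-\theta)\frac{dw}{du}.
$$
Hence $W\ge(1-\theta)w$. If $Z$ counts the selections with $\|X_\omega\|_2^2\le v$, then
$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{j=0}^t\binom tjK^{-j}e^{mwj/(2t)+o(m)}=e^{o(m)}.
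$$
Thus $\mathbb P\{Y\le\sqrt v\}\ge e^{-o(m)}$. The variable $Y$ is an $m^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt mA$. Gaussian concentration first gives $\mathbb EY\le\sqrt v+o(1)$, and then $Y\le\sqrt v+o(1)$ whp. Take $f$ to be the indicator of a minimizing selection.

(b), (c) Call $i\in I$ *aligned* if $-\sqrt m\langle A_i,e\rangle\in[\sqrt{2L}-2,\sqrt{2L}-1]$. This has probability at least a constant times $(m/N)\exp(\sqrt{2L})$, so whp at least $3m$ indices are aligned. Each of them satisfies $\langle A_i,e\rangle=-(1+o(1))/\sqrt n$. Given $e$ and all these inner products, the projections of the columns onto $e^\perp$ are still independent centered Gaussian vectors.

For (b), take the first $\lceil\tau n\rceil$ aligned indices.

For (c), take the first $3m$. By Wendel's theorem [18], the convex hull of $3m$ independent standard Gaussian vectors in $\mathbb R^{m-1}$ misses the origin with probability $\mathbb P\{\mathrm{Bin}(3m-1,1/2)\le m-2\}$, which tends to zero. So whp a convex combination of these columns equals $-(1+o(1))e/\sqrt n$. Rescale it. ∎

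*Proof of Theorem 1.* In Steps 1 and 2, fix any admissible pair.

*Step 1: an inequality for all vectors.* Work on the event of Lemma 2 with $B=R_*$. All error terms in this step are uniform in $z$. Given $z\ne0$, scale it so that
$$
\frac{2r(z)}{\mu_*}+\frac1n\sum_i\phi(|z_i|)=R_*. \tag{12}
$$
This is possible by continuity. Since $\phi(x)\ge\max\{2x,x^2/\lambda\}$, we have $M(z)\le R_*$ and $\|z\|_2^2/n\le\lambda R_*$. In particular, $Q(z)$ is bounded.

Round each entry of $z$ toward zero to a multiple of $\varepsilon$, and write $z=z'+f$, where $z'$ is the rounded vector. Then $M(z)=M(z')+M(f)$. Also $Q(z')=Q(z)+o(1)$, because $0\le|z_i|^q-|z_i'|^q\le q\varepsilon^p|z_i|$. Put
$$
\delta=(\varepsilon+1/n)^{1/3},\qquad r'=r(z)+M(f)+\delta.
$$
By Lemma 2(a), $r(z')\le r'$ for large $m$.

Apply Lemma 2(b) to $z'$, with $\lambda_i=\Lambda(\xi_i)$ and $R_t=2r'/\mu_*\ge2\delta$. These multipliers are non-increasing by Lemma 1(a). Define
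$$
R(x)=R_t+\frac1n\sum_{i:\ \xi_i\le x}\phi(\xi_i),\qquad\text{so that }R(\infty)=R_0.
$$
The function $\phi(x)-2x/\mu_*$ is continuous and piecewise smooth, vanishes near zero, and has derivative $O(x)$. Rounding changes its value at $|z_i|$ by $O(\varepsilon|z_i|)$. Hence (12) gives $R_0=R_*+o(1)$.

Write $\Lambda(\xi_i)=\int_0^{\xi_i}d\Lambda$ and telescope the logarithms. Lemma 2(b) then yields
$$
\int_0^\infty\ln\frac{R_0}{R}\,d\Lambda\le\frac{\mu_*r'}2+\frac1n\sum_i\Lambda(\xi_i)+o(1). \tag{13}
$$
In the same way, (5) gives the identity
$$
\frac1n\sum_i\alpha(\xi_i)\phi(\xi_i)=\frac{\lambda R_0}{R_*}+\frac{\mu_*r'}2-\int_0^\infty PR\,d\Lambda. \tag{14}
$$
Substitute $\Lambda(x)=x-x^q+\alpha(x)\phi(x)-H(x)$ on the right of (13), and use (14). Since $\int d\Lambda=\lambda$ and $R_0=R_*+o(1)$, we obtain
$$
M(z')+\mu_*r'-Q(z')\ge\int_0^\infty\ln(PR_*)\,d\Lambda+E-o(1),
$$
where
$$
E=\frac1n\sum_iH(\xi_i)+\int_0^\infty\big(PR-1-\ln(PR)\big)\,d\Lambda.
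$$
Both terms of $E$ are nonnegative. As $\mu_*<1$, we have $M(z')+\mu_*r'\le M(z)+\mu_*r(z)+\delta$. By (6),
$$
M(z)+\mu_*r(z)\ge Q(z)+pQ_*+E-o(1). \tag{15}
$$
The right side is at least $(1-o(1))(Q(z)+pQ_*)$, and
$$
Q(z)+pQ_*\ge q\,Q(z)^{1/q}Q_*^{p/q}, \tag{16}
$$
with equality only when $Q(z)=Q_*$. Using (6) once more, we conclude that
$$
\frac{M(z)+\mu_*r(z)}{Q(z)^{1/q}}\ge\frac{M_*+\mu_*r_*}{Q_*^{1/q}}-o(1). \tag{17}
$$
The left side is invariant under scaling, so whp (17) holds for every $z\ne0$.

*Step 2: a vector with the given profile.* We show that, for any fixed tolerance, whp some $z$ has $(M(z),Q(z),r(z))$ within that tolerance of $(M_*,Q_*,r_*)$. Only the first two thirds of the columns will be used.

Apply Lemma 3(a) to the first third, and multiply the resulting vector by $x_0$. Its three quantities tend to $(wx_0,\,wx_0^q,\,x_0\sqrt{vw})$. This settles the case $x_2=x_1$.

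In case (II), the third quantity equals $b(x_1)$, and we add smaller entries. The construction works for any starting vector with $r(z)\to b(x')$, where $0<x_2<x'<a^{-1/p}$. Here we use $x'=x_1$.

Divide $[x_2,x']$ into $J$ equal intervals, listed from right to left. Let $y_j$ be the right endpoint of the $j$-th interval, and let $\tau_j$ be the integral of $g$ over it. Divide the second third of the columns into $J$ sets of nearly equal size. At stage $j$, apply Lemma 3(b) to the $j$-th set, with $\tau=\tau_j$ and with $e$ the direction of the current $Az$. Add $y_jf$ to $z$.

For fixed $J$, the successive limits $V_j$ of $r(z)^2$ satisfy
$$
V_0=b(x')^2,\qquad V_j=\big(\sqrt{V_{j-1}}-y_j\tau_j\big)^2+y_j^2\tau_j.
$$
Up to $O(J^{-2})$ per step, this is Euler's scheme, run from $x'$ down to $x_2$, for
$$
V'(x)=\big(2x\sqrt{V(x)}-x^2\big)g(x).
$$
Direct differentiation shows that $V=b^2$ is a solution. It is positive on $[x_2,x']$, so the equation is Lipschitz near it, and $V_J\to b(x_2)^2$ as $J\to\infty$. The increments of $M$ and $Q$ are Riemann sums for $\int_{x_2}^{x'}xg$ and $\int_{x_2}^{x'}x^qg$. A large fixed $J$ therefore gives the required vector.

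*Step 3: the limit.* The normalizations give
$$
\frac{s_q(z)}n=\left(\frac{M(z)^q}{Q(z)}\right)^{1/p},\qquad
s^{1/q-1/2}\frac{\|Az\|_2}{\|z\|_q}=\Big(\frac sn\Big)^{1/q-1/2}\frac{r(z)}{Q(z)^{1/q}}.
$$
Let $\sigma<c_q$, and take the pair of level $\sigma$ from Proposition 1. If $s_q(z)\le s$, then $M(z)/Q(z)^{1/q}\le M_*/Q_*^{1/q}+o(1)$. As $\mu_*>0$, (17) gives the lower bound $\Phi_q(\sigma)-o(1)$.

For the upper bound, apply Step 2 at a level slightly below $\sigma$, and use the continuity of $\Phi_q$. For $\sigma\ge c_q$, the limit is zero because $\rho_{q,s}$ is non-increasing in $s$ and $\Phi_q$ tends to zero at $c_q$. This proves 1).

*Step 4: the minimizers.* Let $\sigma<c_q$, and scale a minimizer $z$ by (12). By 1) and (6),
$$
M(z)+\mu_*r(z)\le qQ(z)^{1/q}Q_*^{p/q}+o(1).
$$
Comparison with (15) and (16) shows that $Q(z)\to Q_*$ and $E\to0$.

Let $\nu'=n^{-1}\sum_i\delta_{\xi_i}$, so that $dR=\phi\,d\nu'$. The function $R$ is monotone, $P$ is continuous, and $\Lambda$ increases strictly on $(0,\bar x)$. Since the second term of $E$ tends to zero, $R(x)\to1/P(x)$ at every point of that interval. Hence $\nu'$ converges vaguely on $(0,\bar x)$ to
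$$
\phi^{-1}\,d(1/P)=g\,\mathbf 1_{[x_2,x_1]}\,dx.
$$

Fix a small $\eta>0$. By Lemma 1(b), $H/\phi$ is positive on $[\bar x-\eta,\infty)\setminus\{x_0\}$, and it has a positive limit at infinity. Since the first term of $E$ tends to zero, the part of $\phi\,d\nu'$ on $(\bar x-\eta,\infty)$ concentrates at $x_0$. Its mass is $R_0-R(\bar x-\eta)$, which tends to $R_*-vR_*=w\phi(x_0)$.

Thus $\nu'\to\nu_{q,\sigma}$ vaguely on $(0,\infty)$. Undoing the rounding and rescaling by a factor tending to one do not affect this limit. This proves 2). ∎

*Proof of Theorem 2.* Take any root $v$ of $F=1$ and any $x_2\in(0,x_1]$. Applied to kernel vectors, (17) gives $S_q(A)/n\ge\sigma-o(1)$ whp, where $\sigma$ is the level of $(v,x_2)$.

Conversely, take the vector $z$ from Step 2, and cancel $Az$ exactly by applying Lemma 3(c) to the last third of the columns. This increases $M$ by at most $(1+o(1))r(z)$ and does not decrease $Q$. Hence whp
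$$
\frac{S_q(A)}n\le\left(\frac{(M_*+b(x_2))^q}{Q_*}\right)^{1/p}+o(1).
$$
As $x_2\to0$, both bounds tend to the expression (4) at $v$. This proves convergence, and shows that the expression does not depend on the root. ∎

*Proof of Proposition 2.* Let $G$ be a standard Gaussian vector in $\mathbb R^N$. For a closed subset $T$ of the unit sphere, Gordon's theorem [7] gives, with probability at least $1-e^{-t^2/2}$,
$$
\min_{z\in T}\|Az\|_2\ge1-\frac{\mathbb E\sup_{z\in T}\langle G,z\rangle+t+1}{\sqrt m}.
$$
Take $T=\{z:\|z\|_2=1,\ \|z\|_1\le s^{1/q'}\}$. Thresholding the entries of $G$ at $\sqrt{2L}$ bounds the expectation by
$$
s^{1/q'}\sqrt{2L}+\big(N\,\mathbb E(|G_1|-\sqrt{2L})_+^2\big)^{1/2}=(\beta+o(1))\sqrt m.
$$
Since $\|z\|_q\le\|z\|_2$, we get $\rho_{q,s}(A)\ge1-\beta-o(1)$ whp. Letting $\beta$ approach $1$ from below gives $S_q(A)^{1/q'}\ge(1-o(1))\sqrt n$.

By Lemma 3(c), whp there is $f$ with $f_1=0$, $Af=-A_1$ and $\|f\|_1\le(1+o(1))\sqrt n$. For $0\le\theta\le1$, let $z$ be the first basis vector plus $\theta f$. Then
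$$
\|z\|_q\ge1,\qquad \|z\|_1\le(\theta+o(1))\sqrt n,\qquad \|Az\|_2=1-\theta+o(1).
$$
Letting $\theta$ approach $\min\{\beta,1\}$ from below gives the upper bound on $\rho_{q,s}(A)$. Taking $\theta=1$ gives the upper bound on $S_q(A)$. ∎

*Proof of Theorem 3.*

*Step 1: uniformity in $q$.* Start with a fixed vector having $t=\lceil4n\rceil$ entries equal to one and all others zero. Lemma 3(c) completes it whp to a kernel vector with $\|z\|_1\le t+(1+o(1))\sqrt{nt}\le1.6t$. Hence $k_q(A)\le0.8^{q'}t$ for all $q$ simultaneously. This is an arbitrarily small multiple of $n$ when $q'$ is large.

On a bounded range of $q'$, choose a finite grid of mesh $\eta$. If $q_j'-\eta\le q'\le q_j'$, monotonicity of $s_q$ gives $k_q(A)\le2^\eta k_{q_j}(A)$. The limits at fixed exponents now imply $\sup_qk_q(A)/n\to\sup_q\kappa_q=2/C_*$.

*Step 2: lower bounds on $C_q$.* Let $1<q<2$. In Step 2 of the proof of Theorem 1, start instead from a vector with a single entry $\sqrt n\,b(x')$. Its quantities $(M,Q,r)$ tend to $(0,0,b(x'))$. Add the smaller entries, and complete the result to a kernel vector as in the proof of Theorem 2.

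Let $x_2\to0$ and $x'\to a^{-1/p}$. The two integrals in (3) tend to $a^{-a/p}/2$ and $a^{-a/p}/(2q)$. Therefore
$$
c_q\le\tfrac12\,(q/a^a)^{1/p}.
$$
Equivalently, for every $\kappa>0$,
$$
p\ln\frac{\kappa_q}{\kappa}\le\psi_\kappa(a):=\ln(1-a/2)-a\ln a-(1-a)\ln(4\kappa).
$$
The function $\psi_\kappa$ is concave on $(0,1)$.

For $\kappa=1/3$, we have $\psi_\kappa(0.275)<-0.0014$ and $-0.0011<\psi_\kappa'(0.275)<0$. The tangent line shows that $\psi_\kappa<-0.001$ throughout $(0,1)$. Since $\kappa_q\le1/4$ for $q\ge2$, it follows that $\sup_q\kappa_q<1/3$. Thus $C_*>6$.

For $\kappa=0.33$, the values of $\psi_\kappa$ at $a=1/5,\ 1/4,\ 1/3$ are $-0.0056,\ 0.0048,\ -0.0012$ to four decimal places. By concavity, $\psi_\kappa<0$ outside $(1/5,1/3)$. Hence $C_q\ge2/0.33>6.06$ for $q\notin(5/3,9/5)$.

*Step 3: an upper bound on $C_*$.* Take $q=7/4$. Then $F(0.81)>1.0001$ and $F(0.812)<0.9998$, so $F=1$ has a root $v$ between these points. By Theorem 2, we may evaluate (4) at this root.

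The functions $\gamma/d=(q-2pu/\gamma)^{-1}$ and $v\gamma/u$ increase with $v$, while $w$ decreases. Evaluation at the endpoints gives
$$
\gamma/d>2.515,\qquad v\gamma/u>0.898,\qquad w>0.02025,\qquad \sqrt{vw}>0.128.
$$
Consequently,
$$
\kappa_{7/4}=\frac12\Big(\frac78\Big)^{4/3}\Big(\frac\gamma d\Big)^{1/3}\left[\frac\gamma d\Big(w+\frac{\sqrt{vw}}4\Big)+\frac{v\gamma}{2u}\right]>0.3302,
$$
and $C_*\le C_{7/4}<6.06$.

Finally, $k/n\to2/C$. Statement 1) follows by choosing $q$ with $C_q<\min\{C,6.06\}$. Statement 2) follows from Step 1, because $k\ge k_q(A)$ implies $\rho_{q,2^{q'}k}(A)=0$. ∎
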